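# How far can functional kernel estimators extrapolate? Extreme quantiles under a varying tail-index

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariate is infinite dimensional, a kernel window usually cannot be made small enough for the conditional tail-index to be treated as constant. The responses in the window then follow an unknown mixture of heavy tails. We determine how far the quantiles of this mixture can be extrapolated. With $N$ observations in the window, the quantile of order $N^{-A}$ can be estimated uniformly consistently for some $A>1$ if and only if the largest admissible tail-index is less than twice the smallest. The critical value of $A$ and the minimax rate exponent below it are given explicitly. Both are attained by a double kernel estimator with a signed response kernel. For shrinking windows, every polynomial order is reached with the rate exponent of the covariate-free problem. As a consequence, we obtain locally calibrated thresholds of any polynomial order, for every covariate distribution on a separable metric space.

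## 1. Introduction

Consider independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, distributed as $(X,Y)$, where $Y$ is heavy-tailed and $X$ belongs to a metric space $(E,d)$. We look for a threshold that $Y$ exceeds with probability $\beta$ when $X$ is close to a given $x$, with $\beta$ so small that the threshold lies beyond the data.

The usual method pools the observations in a ball $B(x,h)$, estimates the conditional tail-index $\gamma(x)$ and extrapolates as in (Weissman, 1978). See (Daouia *et al.*, 2011) for vector covariates, (Gardes and Girard, 2011, 2012) for functional ones and (Engelke *et al.*, 2026) for a survey. The functional results give consistency for the conditional quantile $q(\beta|x)$ only when $h\log(1/\beta)\to0$, so that the variation of $\gamma$ over the ball is negligible.

In infinite dimension, this condition often excludes the orders of interest. If $X$ is a Brownian motion in $L^2[0,1]$, a ball of radius $h$ has probability at most $\exp(-c/h^2)$ for small $h$ (Li and Shao, 2001). It is thus empty with high probability when $h$ is a small multiple of $(\log n)^{-1/2}$. A Lipschitz perturbation of $\gamma$ inside this ball goes unnoticed, yet it moves $\log q(1/n|x)$ by a multiple of $\sqrt{\log n}$. Hence $q(1/n|x)$ has no uniformly consistent estimator; see (Mas, 2012) for related bounds in regression. One way out is a structural assumption, such as the location-scale model of (Chaouch and Bouchentouf, 2026).

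Here the model is kept nonparametric, and the target is the quantile of $Y$ given $X\in B(x,h)$. It is equivalent to $q(\beta|x)$ in the regime of Gardes and Girard. Outside that regime, it remains the threshold with the correct exceedance probability on the window. We find the exact range of orders at which it can be estimated, together with the minimax rate. For a Lipschitz tail-index, the restriction $\log(1/\beta)=o(1/h)$ is replaced by a sharp threshold of order $\log N/(h\log(1/h))$.

Heterogeneous tails have been studied by (Einmahl and He, 2023), who analyse the Hill and Weissman estimators of an average distribution, and by (Bladt and Øhlenschlæger, 2024), who estimate the largest tail-index in a region. To our knowledge, the limits of extrapolation for an arbitrary mixture of tail-indices were not known.

Several tools are borrowed. The duality between linear estimators and two-point lower bounds goes back to (Donoho and Liu, 1991) and (Juditsky and Nemirovski, 2009). It was combined with complex analysis by (Polyanskiy and Wu, 2019). A logarithmic gain from signed weights also occurs in the unseen species problem (Orlitsky *et al.*, 2016). The closest analytic work is (Brown and Grabovsky, 2024), on the deterministic extrapolation of completely monotone functions. Their error is measured against the size of the function on the observed range, whereas ours is relative to the vanishing tail probability.

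## 2. Notations and assumptions

Write $\bar F(y|x)=\mathbb P(Y>y|X=x)$. Fix a closed ball $B(x,h)$ with probability $\varphi_x(h)>0$ and let $N=n\varphi_x(h)$. The first two assumptions are required for all $x'\in B(x,h)$.

**(A1):** For $y\ge1$,
$$\bar F(y|x')=c(x')\exp\left\{-\int_1^y\Big(\frac1{\gamma(x')}-\varepsilon(u|x')\Big)\frac{du}u\right\},$$
where $c_0\le c(x')\le1$ and $|\varepsilon(u|x')|\le Mu^{-\rho}$, with $c_0\in(0,1)$ and $M,\rho>0$.

**(A2):** $a\le1/\gamma(x')\le b$, where $0<a<b$. We set $\omega=b-a$.

**(A3):** The kernel $K$ vanishes outside $[0,1]$, and $0<C_1\le K\le C_2$ on $[0,1]$.

Assumption (A1) is the model of (Gardes and Girard, 2011), with a polynomial bound on $\varepsilon$ in place of monotonicity. If $1/\gamma$ is $\kappa$-Lipschitz, (A2) holds with $\omega=2\kappa h$ for small $h$. No continuity in $x'$ is required of $c$ or $\varepsilon$.

Let $W=K(d(x,X)/h)$, and define $W_i$ similarly. The local survival function and its quantile are
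$$\bar F_h(y|x)=\frac{\mathbb E(W\,\mathbb 1\{Y>y\})}{\mathbb E W},\qquad q_h(\beta|x)=\inf\{y:\bar F_h(y|x)\le\beta\}.$$
For the uniform kernel, they describe $Y$ given $X\in B(x,h)$. Let $\mathcal P$ be the set of distributions of $(X,Y)$ satisfying (A1) and (A2) with the given value of $\varphi_x(h)$. The minimax risk is
$$\mathcal R_n(\beta)=\inf_{\hat q}\sup_{\mathcal P}\mathbb E\min\left\{1,\left|\log\frac{\hat q}{q_h(\beta|x)}\right|\right\}.$$
We always take $\beta\le1/N$, and we put
$$L=\log(1/\beta),\qquad R_-=\tfrac12(L-\log N),\qquad R_+=\rho L/b .$$

Given a function $Q:(0,\infty)\to\mathbb R$, consider the double kernel estimator
$$\hat F_n^Q(y|x)=\sum_{i=1}^nW_i\,Q\big(\log(y/Y_i)\big)\mathbb 1\{1<Y_i<y\}\Big/\sum_{i=1}^nW_i,\tag{1}$$
with $0/0=0$. In (Gardes and Girard, 2011), the response kernel is a distribution function and only smooths. Here it is signed and acts on the observations *below* $y$, which allows (1) to extrapolate.

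Since (1) need not be monotone, we invert it by rearrangement (Chernozhukov *et al.*, 2010):
$$\log\hat q_n^Q(\beta|x)=t_0+\int_{t_0}^{t_1}\mathbb 1\{\hat F_n^Q(e^t|x)>\beta\}\,dt,\tag{2}$$
where $t_0=(L+\log c_0-M/\rho)/b$ and $t_1=(L+M/\rho)/a$.

The quality of $Q$ is measured through the transform $H_Q(\theta)=\theta\int_0^\infty Q(w)e^{\theta w}dw$ and the convex criterion
$$J(Q)=\sup_{[a,b]}|H_Q-1|+e^{-R_+}\int_0^\infty|Q(w)|e^{(b+\rho)w}dw+e^{R_-}\Big(\int_0^\infty Q^2(w)e^{bw}dw\Big)^{1/2}.\tag{3}$$
The three terms correspond to the variation of the tail-index, to the function $\varepsilon$ and to the sampling noise. Let $J^*=\inf_QJ(Q)$. Taking $Q=0$ shows that $J^*\le1$.

The letters $c,C,N_0$ denote positive constants depending only on $c_0,M,\rho,C_1,C_2$ and on a compact subinterval of $(0,\infty)$ containing $a$ and $b$. In Lemmas 2–4 they may also depend on a positive lower bound for $a-b/2$. They never depend on $n$, $h$, $\beta$ or $\omega$.

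## 3. Main results

The first result shows that (2) is minimax up to a constant factor when $Q$ nearly minimizes (3).

**Theorem 1.** *Suppose (A3) holds, $N\ge N_0$ and $\beta\le1/N$.*

*(i) In any metric space, the risk of $\hat q_n^Q(\beta|x)$ is at most $CJ(Q)$, uniformly over $\mathcal P$.*

*(ii) If $E$ is an infinite dimensional normed space, then $cJ^*\le\mathcal R_n(\beta)\le CJ^*$.*

The lower bound applies to estimators that use the $X_i$ and know their distribution. It only involves functions $1/\gamma$ with Lipschitz constant $\omega/h$, or $\omega/(2h)$ when $E=C[0,1]$. The proof also gives the same two bounds, with $N=n$, for a mixture whose mixing variable $X$ is not observed.

We now evaluate $J^*$. Suppose that $a>b/2$, and let
$$\Lambda=\frac b2+\rho,\qquad\chi(\theta)=\cos\frac{\pi(\theta-b/2)}\Lambda,\qquad s(\theta)=\big|(\chi(\theta)-\chi(a))(\chi(\theta)-\chi(b))\big|^{1/2}.$$
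With $U_-=(b/2,a)$ and $U_+=(b,b+\rho)$, define
$$I_\pm=\int_{U_\pm}\frac{|\chi(\theta)-\chi(a)|}{s(\theta)}d\theta,\qquad S_\pm=\int_{U_\pm}\frac{d\theta}{s(\theta)},\qquad A^*(a,b)=\Big(1-\frac{2\rho I_-}{bI_+}\Big)^{-1}.\tag{4}$$
The first integrand is less than one on $U_-$ and greater than one on $U_+$, so $1<A^*<\infty$. Let $(\alpha,\mu)$ solve
$$\alpha I_--\mu S_-=R_-,\qquad\alpha I_++\mu S_+=R_+,\tag{5}$$
and set
$$\mathcal E=\int_{b/2}^a\frac{\big(\mu-\alpha(\chi(\theta)-\chi(a))\big)_+}{s(\theta)}\,d\theta.\tag{6}$$
When $\beta=N^{-A}$, the ratio $\zeta(A)=\mathcal E/\log N$ does not depend on $N$.

**Theorem 2.** *Suppose (A3) holds and $E$ is an infinite dimensional normed space. Fix $a<b$ and $A\ge1$, and let $N\to\infty$.*

*(i) If $a\le b/2$ and $A>1$, then $\liminf\mathcal R_n(N^{-A})>0$.*

*(ii) If $a>b/2$ and $A>A^*$, then $\liminf\mathcal R_n(N^{-A})>0$.*

*(iii) If $a>b/2$ and $A<A^*$, then $\zeta(A)>0$ and*
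$$\mathcal R_n(N^{-A})=N^{-\zeta(A)}(\log N)^{O(1)}.$$

Polynomial extrapolation beyond the sample is therefore possible exactly when the ratio $b/a$ of the extreme tail-indices is less than two. The value two appears because a Pareto density with exponent $\theta$ has a square integrable likelihood ratio against one with exponent $b$ only if $\theta>b/2$. Consistency at the critical order $A=A^*$ itself is not decided here.

The Weissman formula does not achieve (iii). Take exact Pareto tails with $1/\gamma(X)$ uniform on $[a,b]$, so that $\bar F_h(y|x)=(y^{-a}-y^{-b})/(\omega\log y)$. Extrapolate from $y$ to $y^A$ along the tangent in logarithmic scales. When $\omega\log y\to\infty$, the result is asymptotic to $Ae^{1-A}\bar F_h(y^A|x)$. For $A>1$, the tail probability is underestimated by a constant factor even without noise.

We next let the window shrink.

**Theorem 3.** *Suppose (A3) holds and $E$ is an infinite dimensional normed space. Let $a=a_n$ and $b=b_n$ converge to $1/\gamma(x)$, with $\log^2(1/\omega)=o(\log N)$. Let $\beta_n\le1/N$ and put*
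$$L_n^*=\frac{2\rho}{1+2\rho\gamma(x)}\;\frac{\log N}{\omega\log(1/\omega)}.$$

*(i) If $\limsup\log(1/\beta_n)/L_n^*<1$, then $\mathcal R_n(\beta_n)\to0$.*

*(ii) If $\liminf\log(1/\beta_n)/L_n^*>1$, then $\liminf\mathcal R_n(\beta_n)>0$.*

*(iii) If $\log(1/\beta_n)=O(\log N)$, then $\mathcal R_n(\beta_n)=N^{-\rho\gamma(x)/(1+2\rho\gamma(x))+o(1)}$.*

The exponent in (iii) is the optimal one for estimating the tail-index without a covariate (Hall and Welsh, 1984). The window contributes no bias of order $h$. For a Brownian covariate, take $x=0$ and $h$ a large multiple of $(\log n)^{-1/2}$. Then $\log(1/\beta_n)$ may be of order $(\log n)^{3/2}/\log\log n$, whereas $h\log(1/\beta_n)\to0$ allows only $o(\sqrt{\log n})$.

So far, $[a,b]$ and $N$ were treated as known. The last result removes this requirement and covers the whole space. Here $(X,Y)$ is a new observation, independent of the sample $\mathcal D_n$.

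**Theorem 4.** *Let $E$ be separable. Suppose (A1) holds on $E$, $0<\gamma_-\le\gamma\le\gamma_+$, and $1/\gamma$ is $\kappa$-Lipschitz. Fix $A\ge1$ and $0<\zeta_0<\rho\gamma_-/(1+2\rho\gamma_-)$, and let $\beta_n=n^{-A}$. From these constants one can construct finite families $\mathcal C_n$ of disjoint cells and estimators $\hat q_n:E\to(0,\infty]$ such that the following holds for every distribution of $X$.*

*(i) Each $x\in E$ eventually belongs to a cell of $\mathcal C_n$, whose diameter tends to zero.*

*(ii) With probability tending to one,*
$$\left|\beta_n^{-1}\,\mathbb P\big(Y>\hat q_n(X)\,\big|\,X\in B,\mathcal D_n\big)-1\right|\le n^{-\zeta_0}$$
*for all $B\in\mathcal C_n$ with $\mathbb P(X\in B)\ge2(\log n)^{-3}$. The total probability of these cells tends to one.*

*(iii) For every bounded continuous function $g$,*
$$\beta_n^{-1}\,\mathbb E\big(g(X)\mathbb 1\{Y>\hat q_n(X)\}\,\big|\,\mathcal D_n\big)\xrightarrow{\ \mathbb P\ }\mathbb Eg(X).$$

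With equality in place of convergence, (iii) characterizes the true conditional quantile. This property can thus be recovered at any polynomial order with no condition on small ball probabilities, even where pointwise estimation is impossible.

To conclude with some values, let $\rho\to\infty$ in (4), which corresponds to nearly exact Pareto components. Then
$$A^*\to\frac1{1-\mathbf E(k)+(1-k^2)\mathbf K(k)},\qquad k=\frac{2a}b-1,$$
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals with modulus $k$. For $a/b=2/3$, $0.8$, $0.9$ and $0.95$, this limit is about $1.10$, $1.42$, $2.26$ and $3.82$.

## 4. Proofs

Throughout, $N\ge N_0$, so that $L$ is large. Let $\mathcal S=\{b/2\le\Re\theta\le b+\rho\}$. We use the Phragmén–Lindelöf principle in the following form: a subharmonic function that is bounded above on a subdomain of $\mathcal S$ is bounded by the supremum of its boundary values.

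### 4.1 Preliminary results

**Lemma 1.** *If $J=J(Q)<\infty$, then $H=H_Q$ is analytic for $\Re\theta<b+\rho$, and:*

*(i) $|H(\theta)|\le|\theta|Je^{R_+}$ for $\Re\theta\le b+\rho$;*

*(ii) $|H(\theta)|\le C|\theta|\sqrt L\,Je^{-R_-}$ for $\Re\theta\le b/2+1/L$;*

*(iii) $J\ge c\max(e^{-R_+},N^{-1/2})$.*

**Proof.** Analyticity and (i) follow from the second term of (3).

For (ii), split the integral at $w_0=(R_-+R_+)/\Lambda\le CL$. Use Cauchy–Schwarz and the third term of (3) on $(0,w_0)$, and the second term on $(w_0,\infty)$. This gives
$$|H(\theta)/\theta|\le Je^{w_0/L}\big(\sqrt{w_0}\,e^{-R_-}+e^{R_+-\Lambda w_0}\big),$$
which is (ii).

Finally, $1-J\le|H(b)|\le bJe^{R_+}$. Splitting at $L/b$ in the same way gives $|H(b)|\le bJ(\sqrt{N/b}+1)$. These two bounds prove (iii). ∎

For the rest of this subsection, $a>b/2$ and $D=L/\omega$. For $\theta\in[b/2,b+\rho]$ and $\xi\in[a,b]$, we have $|\chi(\theta)-\chi(\xi)|\asymp|\theta-\xi|$. Hence
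$$s(\theta)\asymp|(\theta-a)(\theta-b)|^{1/2},\qquad I_\pm\asymp1,\qquad S_\pm\ge c.\tag{7}$$
Solving (5) gives
$$\alpha=\frac{R_+S_-+R_-S_+}{I_-S_++I_+S_-},\qquad\mu=\frac{I_+(\log N-L/A^*)}{2(I_-S_++I_+S_-)}.\tag{8}$$
In particular, $0<\alpha\le CL$ and $|\mu|\le CL$. Moreover, $\mathcal E>0$ if and only if $\mu>0$, that is, $L<A^*\log N$.

Let $\ell$ be the affine function with $\ell(b/2)=-R_-$ and $\ell(b+\rho)=R_+$. For $\xi\in[a,b]$, introduce the Blaschke factor
$$\mathcal B_\xi(\theta)=\frac{\sin\big(\pi(\xi-\theta)/(2\Lambda)\big)}{\sin\big(\pi(\xi+\theta-b)/(2\Lambda)\big)}=\frac{\tau(\xi)-\tau(\theta)}{\tau(\xi)+\tau(\theta)},\qquad\tau(\theta)=\tan\frac{\pi(\theta-b/2)}{2\Lambda}.$$
It is analytic near $\mathcal S$, has modulus one on both edges and at most one inside, and its only zero in $\mathcal S$ is $\xi$.

**Lemma 2.** *There is a bounded continuous function $v$ on $\mathcal S$, harmonic in the interior off $[a,b]$, equal to $-R_-$ on the left edge, to $0$ on $[a,b]$ and to $R_+$ on the right edge. It satisfies $|\nabla v|\le CL$ for $\Re\theta\ge b+\rho/2$, and*
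$$v(\theta)=\int_\theta^a\frac{\mu-\alpha(\chi(t)-\chi(a))}{s(t)}dt\quad\text{for }\theta\in[b/2,a],\qquad\max_{[b/2,a]}v=\mathcal E.\tag{9}$$
*Moreover,*
$$v(\theta)=\ell(\Re\theta)+\int_a^b\log|\mathcal B_\xi(\theta)|\,d\sigma(\xi),\qquad d\sigma(\xi)=\frac{\mu+\alpha(\chi(a)-\chi(\xi))}{\pi s(\xi)}d\xi.\tag{10}$$

**Proof.** The function $\chi$ maps the open strip conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Let $\tilde s$ be the branch of $\sqrt{(\chi-\chi(a))(\chi-\chi(b))}$ on $\mathcal S\setminus[a,b]$ that is equivalent to $\chi$ at infinity. It is real on the edges. It equals $s$ on $U_-$ and $-s$ on $U_+$, and its boundary values on the upper and lower sides of $[a,b]$ are $-is$ and $is$. Put
$$\phi=\frac{\alpha(\chi-\chi(a))-\mu}{\tilde s},\qquad v(\theta)=\Re\int_a^\theta\phi .$$

The form $\Re(\phi\,d\theta)$ vanishes along $[a,b]$ and along the edges. So $v$ is single-valued and constant on each of these three sets, and (5) gives the stated values. Away from $[a,b]$ we have $|\phi|\le CL$, which yields boundedness and the gradient estimate.

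The integral in (9) is the definition of $v$. The numerator of its integrand is increasing, so the maximum is given by (6).

The derivative of $v$ in the imaginary direction jumps across $[a,b]$ by $2\pi$ times the density of $\sigma$. Hence the Laplacian of $v$ is $2\pi\sigma$. The two sides of (10) then differ by a bounded harmonic function vanishing on the edges, which must be zero. ∎

The next lemma is the main step. Its upper bound discretizes a Green potential, a standard device of approximation theory (Saff and Totik, 1997).

**Lemma 3.** $D^{-C}e^{-\mathcal E}\le J^*\le D^Ce^{-\mathcal E}$.

**Proof.** *Lower bound.* It suffices to consider $Q$ with $J=J(Q)\le1/2$. Let $H=H_Q$. This function must pass from near $0$ at $b/2$ to near $1$ at $a$, and we bound its derivative in between.

By Lemma 1(i), $|H|\le CJe^{R_+}$ inside a fixed ellipse with foci $b/2$ and $b$. Its Chebyshev coefficients on $[b/2,b]$ therefore decay geometrically. Truncation gives a polynomial $p$ of degree at most $CL$ with $|H-p|+|H'-p'|\le J$ on $[b/2,b]$. Since $|p-1|\le2J$ on $[a,b]$, Markov's polynomial inequality yields
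$$|H'|\le CL^2J/\omega\quad\text{on }[a,b].$$

Cauchy's estimate on discs of radius $1/L$, together with Lemma 1, gives
$$|H'(\theta)/\theta|\le CL^{3/2}Je^{-R_-}\ \ (\Re\theta=b/2),\qquad|H'(\theta)/\theta|\le CLJe^{R_+}\ \ (b/2\le\Re\theta\le b+\rho-1/L).$$
On the line $\Re\theta=b+\rho-1/L$, Lemma 2 gives $v\ge R_+-C$.

Consider the domain $\{b/2<\Re\theta<b+\rho-1/L\}\setminus[a,b]$. There, $\log|H'(\theta)/\theta|-v(\theta)$ is subharmonic and bounded above, and it is at most $\log(D^CJ)$ on the boundary. It follows that $|H'|\le D^CJe^{\mathcal E}$ on $[b/2,a]$. Using Lemma 1(ii) at $b/2$, we obtain
$$\tfrac12\le|H(a)|\le|H(b/2)|+\int_{b/2}^a|H'|\le D^CJe^{\mathcal E}.$$

*Upper bound.* If $\mu\le0$, then $\mathcal E=0$ and $J^*\le1$ suffices. Suppose $\mu>0$. Then $\sigma$ is a positive measure, and by (7) it gives mass at most $CD\sqrt u$ to any interval of length $u$.

Let $k=\lfloor\sigma([a,b])\rfloor$, define $\xi_0=a,\xi_1,\dots,\xi_k$ by $\sigma([a,\xi_j])=j$, and set
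$$f(\theta)=e^{\ell(\theta)+\theta^2}\prod_{j=1}^k\mathcal B_{\xi_j}(\theta).$$
For real $\theta\in(b/2,b]$, put $g(\xi)=-\log|\mathcal B_\xi(\theta)|$. This function increases for $\xi<\theta$, decreases for $\xi>\theta$, and satisfies $0\le g(\xi)\le\log(\Lambda/|\xi-\theta|)$.

If $\theta<a$, all factors of $f(\theta)$ are positive and $g(\xi_j)\le\int_{\xi_{j-1}}^{\xi_j}g\,d\sigma$. Thus $f\ge e^v$ on $[b/2,a]$ by (10). On this interval, (7) and (9) give $|v(\theta)-v(\theta')|\le CD|\theta-\theta'|^{1/2}$. Consequently,
$$\Gamma:=\int_{b/2}^af\ge cD^{-2}e^{\mathcal E}.\tag{11}$$

Now let $\theta\in[a,b]$. The points $\xi_1,\dots,\xi_k$ cut $[a,b]$ into closed intervals of mass at most one. If such an interval does not contain $\theta$, the integral of $g$ over it is at most the value of $g$ at its endpoint nearest to $\theta$. These endpoints are distinct members of $\{\xi_1,\dots,\xi_k\}$. At most two intervals contain $\theta$, and together they contribute at most
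$$\int_0^\infty\min(2,CDe^{-t/2})\,dt\le C\log D.$$
Hence $\sum_{j=1}^kg(\xi_j)\ge\int g\,d\sigma-C\log D$. Since $v=0$ on $[a,b]$, we conclude that $|f|\le D^C$ there.

Finally, $|f(\theta)|\le C\exp\{\ell(\Re\theta)-(\Im\theta)^2\}$ on $\mathcal S$. The function $\tilde H(\theta)=\Gamma^{-1}\int_{b/2}^\theta f$, for which $\tilde H(a)=1$, therefore satisfies:

- $|\tilde H-1|\le D^C/\Gamma$ on $[a,b]$;
- $|\tilde H|\le Ce^{-R_-}/\Gamma$ on the left edge;
- $|\tilde H|+|\tilde H'|\le Ce^{R_+}/\Gamma$ on $\mathcal S$.

In particular, $\tilde H(\theta)/\theta$ is uniformly square integrable on vertical lines. The Paley–Wiener theorem for a strip gives $\tilde H(\theta)/\theta=\int_{\mathbb R}Q(w)e^{\theta w}dw$, and $Q$ is real by symmetry. Plancherel's identity on the two edges yields
$$\|Q(w)e^{bw/2}\|_2\le Ce^{-R_-}/\Gamma,\qquad\|(1+|w|)Q(w)e^{(b+\rho)w}\|_2\le Ce^{R_+}/\Gamma.$$
By Cauchy–Schwarz, the last two terms of (3) are at most $C/\Gamma$. Restricting $Q$ to $(0,\infty)$ changes its transform on $[a,b]$ by at most
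$$b(2a-b)^{-1/2}\|Q(w)e^{bw/2}\|_2\le C/\Gamma.$$
Thus $J(Q)\le D^C/\Gamma$, and (11) completes the proof. ∎

Beyond the critical order, a bound without logarithmic loss is needed.

**Lemma 4.** *Let $b/2<a<a'<b$ and suppose that $L/A^*(a',b)\ge\log N+\log L$. Then*
$$1-J^*\le C\exp\{-cL(a'-a)^{3/2}\omega^{-1/2}\}.$$

**Proof.** Carry out the construction of Lemma 2 for the interval $[a',b]$, with $R_-$ replaced by $R_-'=R_+I_-/I_+$, where $I_\pm$ now refer to $[a',b]$. Then $\mu=0$ and $\alpha=R_+/I_+\ge cL$. By (7) and (9), the resulting function $v$ satisfies $v(a)\le-cL(a'-a)^{3/2}\omega^{-1/2}$. Also,
$$R_--R_-'=\tfrac12\big(L/A^*(a',b)-\log N\big)\ge\tfrac12\log L.$$
Let $J(Q)\le1$. Then $|H_Q(\theta)/\theta|\le Ce^{v(\theta)}$ on both edges by Lemma 1, and on $[a',b]$ because $|H_Q|\le2$ there. The bound extends to $\mathcal S$, so that $1-J(Q)\le|H_Q(a)|\le Ce^{v(a)}$. ∎

### 4.2 Proofs of the main results

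**Proof of Theorem 1(i).** Let $J=J(Q)$, $Z=\log Y$ on $\{Y>1\}$, and $G(t)=\bar F_h(e^t|x)$. Fix $x'\in B(x,h)$ and write $\theta=1/\gamma(x')$. By (A1), there is $c_\infty=c_\infty(x')$ such that
$$\bar F(e^z|x')=c_\infty e^{-\theta z}\exp\{O(e^{-\rho z})\},\qquad z\ge0.$$
The conditional density of $Z$, extended by zero to $z\le0$, equals $c_\infty\theta e^{-\theta z}(1+r(z))$ with $|r(z)|\le C\min(1,e^{-\rho z})$ on $\mathbb R$.

Let $t\ge t_0$. Then $e^{-\rho t}\le Ce^{-R_+}\le CJ$ by Lemma 1(iii). For $V_t=Q(t-Z)\mathbb 1\{1<Y<e^t\}$, definition (3) gives
$$\mathbb E(V_t|X=x')=c_\infty e^{-\theta t}\,\theta\int_0^\infty Q(w)e^{\theta w}(1+r(t-w))\,dw=\bar F(e^t|x')(1+O(J)),$$
$$\mathbb E(V_t^2|X=x')\le C\bar F(e^t|x')\int_0^\infty Q^2(w)e^{bw}dw\le CJ^2N\beta\,\bar F(e^t|x').$$
Let $\tilde G(t)$ and $\bar W$ be the numerator and denominator of (1) at $y=e^t$, both divided by $n\mathbb EW$. By (A3),
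$$|\mathbb E\tilde G-G|\le CJG,\qquad\operatorname{var}\tilde G\le CJ^2\beta G,\qquad\mathbb E|\bar W-1|\le CN^{-1/2}\le CJ.\tag{12}$$

By (A1) and (A2), $t^*=\log q_h(\beta|x)$ lies in $[t_0,t_1]$, and $-G'/G\ge a/2$ on $[t_0,\infty)$. With $u=|t-t^*|$, it follows that
$$|G(t)-\beta|\ge c\min(1,u)\max(G(t),\beta),\qquad(G(t)-\beta)^2\ge cu^2\beta G(t).\tag{13}$$

The error $|\log\hat q_n^Q-t^*|$ is at most the measure of the set of $t\in[t_0,t_1]$ where $\mathbb 1\{\tilde G>\beta\bar W\}\ne\mathbb 1\{G>\beta\}$. At such a point, one of
$$|\mathbb E\tilde G-G|,\qquad\beta|\bar W-1|,\qquad|\tilde G-\mathbb E\tilde G|$$
is at least $|G-\beta|/3$. By (12) and (13), the first two cases force $\min(1,u)\le C(J+|\bar W-1|)$. By Chebyshev's inequality, the third has probability at most $\min(1,CJ^2/u^2)$. The truncated risk is thus at most
$$C\,\mathbb E(J+|\bar W-1|)+2\int_0^\infty\min(1,CJ^2/u^2)\,du\le CJ.\qquad∎$$

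The shape of the window played no role, so this bound also holds when $W$ is the indicator of any Borel set.

**Proof of Theorem 1(ii).** Only the lower bound remains.

*Step 1: duality.* The three terms of (3) define a norm on the product of $C[a,b]$ with a weighted $L^1$ space and a weighted $L^2$ space. In this norm, $J^*$ is the distance from $(1,0,0)$ to the subspace $\{(H_Q,Q,Q)\}$. The Hahn–Banach theorem gives a functional of norm at most one that vanishes on the subspace and equals $J^*$ at $(1,0,0)$. Represent it as $(\Delta,\psi_+,-\psi_-)$, where $\Delta$ is a signed measure on $[a,b]$. Then
$$\|\Delta\|\le1,\quad\Delta([a,b])=J^*,\quad|\psi_+(w)|\le e^{-R_+}e^{(b+\rho)w},\quad\int_0^\infty\psi_-^2(w)e^{-bw}dw\le\frac1{N\beta}.$$
Testing with bounded compactly supported $Q$ gives
$$\int\theta e^{\theta w}d\Delta(\theta)+\psi_+(w)=\psi_-(w)\quad\text{for almost all }w>0.\tag{14}$$

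*Step 2: two mixtures.* Let $c_1=(1+c_0)/2$ and define $T\in(0,L/b)$ by $c_1e^{-bT}=\beta$. Put $d\tilde\Delta=e^{(\theta-b)T}d\Delta$, so that $\|\tilde\Delta\|\le1$. For a small constant $\eta>0$, let
$$\pi_0=(c_1-2\eta\|\Delta\|)\delta_b+2\eta|\tilde\Delta|,\qquad\pi_1=\pi_0+\eta\tilde\Delta.$$
Both measures dominate $(c_1/2)\delta_b$, and their masses are within $3\eta$ of $c_1$. For $z>0$ and $k\in\{0,1\}$, set $g_k(z)=\int\theta e^{-\theta z}d\pi_k(\theta)$ and
$$f_0=g_0,\qquad f_1(z)=g_1(z)+\eta e^{-bT}\psi_+(T-z)\mathbb 1\{z<T\}.$$
Then $f_k=g_k(1+r_k)$ with $|r_k(z)|\le C\eta e^{-\rho z}$.

Let $F_{k,\theta}$ have density $\|\pi_k\|\theta e^{-\theta z}(1+r_k(z))$ on $(0,\infty)$, with the remaining mass at $0$. Its hazard rate is $\theta+O(\eta e^{-\rho z})$, and its mass on $(0,\infty)$ is $c_1+O(\eta)$. For small $\eta$, it is therefore a distribution of $\log Y$ satisfying (A1) with $1/\gamma=\theta$. The mixture $F_k=\int F_{k,\theta}\,d\pi_k(\theta)/\|\pi_k\|$ has density $f_k$ on $(0,\infty)$.

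By construction,
$$F_0((T,\infty))=\beta,\qquad F_1((T,\infty))=\beta(1+\eta J^*/c_1).$$
The hazard rate of $F_1$ is at most $b$ beyond $T$. Hence the upper $\beta$-quantiles of $F_0$ and $F_1$ differ by at least $cJ^*$.

On $(0,T)$, identity (14) gives $f_1(z)-f_0(z)=\eta e^{-bT}\psi_-(T-z)$, while $f_0(z)\ge ce^{-bz}$. On $(T,\infty)$, we have $|f_1-f_0|\le f_0/2$. Therefore
$$\int_0^\infty\frac{(f_1-f_0)^2}{f_0}\le C\beta\int_0^\infty\psi_-^2(w)e^{-bw}dw+\frac\beta4\le\frac CN.$$
Since $F_0(\{0\})\ge c$, Cauchy–Schwarz bounds the contribution of the atom in the same way. The Kullback–Leibler divergence of $F_1$ from $F_0$ is thus at most $C/N$.

*Step 3: the covariate.* By Riesz's lemma, for every $m$ there are points $x_1,\dots,x_m$ at distance $h$ from $x$ and at mutual distances at least $h$. In $C[0,1]$, the points $x_j=x+h\cos(2^j\pi\,\cdot)$ have mutual distances $2h$. Give each $x_j$ probability $\varphi_x(h)/m$. Put the remaining mass at a point outside the ball, where $Y=1$.

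Under hypothesis $k$, draw $\theta_1,\dots,\theta_m$ independently from $\pi_k/\|\pi_k\|$, and let $\log Y$ have distribution $F_{k,\theta_j}$ given $X=x_j$. Every such model belongs to $\mathcal P$. The map $x_j\mapsto\theta_j$ extends to the ball with the Lipschitz constant announced after Theorem 1.

Let $m\to\infty$ with $n$ fixed. By the law of large numbers, $\log q_h(\beta|x)$ converges in probability to the upper $\beta$-quantile of $F_k$. The probability that some $x_j$ is sampled twice is at most $n^2/m$. Up to this error in total variation, the sample has a product distribution under which $\log Y$ follows $F_k$ on the ball, whatever the value of $X$.

The divergence between these two product distributions is at most $N\cdot C/N=C$. Every test between them then has average error probability at least $e^{-C}/4$ (Tsybakov, 2009, Chapter 2). Since the two quantiles are $cJ^*$ apart, $\mathcal R_n(\beta)\ge cJ^*$. ∎

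**Proof of Theorem 2.** By Theorem 1, it suffices to study $J^*$.

In case (i), if $J(Q)\le1$, Lemma 1(ii) gives $1-J(Q)\le|H_Q(a)|\le C\sqrt L\,N^{-(A-1)/2}$. Hence $J^*\to1$.

In case (ii), $A^*(\cdot,b)$ is continuous, so we can choose $a'>a$ with $A>A^*(a',b)$. Lemma 4 gives $J^*\to1$.

In case (iii), $\mu>0$ by (8), so $\zeta(A)>0$. Lemma 3 gives the rate. ∎

**Proof of Theorem 3.** Put $\lambda=\log(1/\omega)$. On $U_\pm$,
$$\frac{\chi(\theta)-\chi(a)}{\chi(\theta)-\chi(b)}=1-\frac\omega{b-\theta}\big(1+O(\omega+|b-\theta|)\big).$$
The square root of this ratio is the integrand of $I_\pm$. The region $|b-\theta|\le2\omega$ contributes $O(\omega)$. Expanding the square root elsewhere gives
$$I_-=\frac b2-\frac{\omega\lambda}2+O(\omega),\qquad I_+=\rho+\frac{\omega\lambda}2+O(\omega).$$
Hence $1/A^*\sim\omega\lambda\,(1/b+1/(2\rho))$, that is, $A^*\log N\sim L_n^*$.

Near $b$, $s(\theta)$ is equivalent to $|\chi'(b)|\,|(\theta-a)(\theta-b)|^{1/2}$. Together with (7) and (8), this gives
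$$S_\pm\sim\int_{a-\lambda^{-2}}^a\frac{d\theta}{s(\theta)}\sim\frac\lambda{|\chi'(b)|},\qquad\mu=(1+o(1))\frac{\rho|\chi'(b)|}{2\Lambda\lambda}\Big(\log N-\frac L{A^*}\Big).\tag{15}$$
In parts (i) and (ii), constants may depend on the gap between $L/L_n^*$ and one.

(i) Here $\mu\ge c\log N/\lambda$, and $\alpha\omega\le CL\omega\le C\log N/\lambda$. The numerator in (6) is therefore at least $\mu/2$ on an interval $(a-c\omega,a)$. By (7), $\mathcal E\ge c\log N/\lambda$. This dominates $\log D=O(\lambda+\log\log N)$ because $\lambda^2=o(\log N)$. Lemma 3 gives $J^*\to0$.

(ii) Take $a'=a+\eta\omega$ with $\eta>0$ small and fixed. Then $A^*(a',b)\sim A^*/(1-\eta)$, so that
$$L/A^*(a',b)-\log N\ge cL\omega\lambda.$$
Since $L\ge L_n^*$, both $L\omega\lambda/\log L$ and $L\omega$ tend to infinity. Lemma 4 gives $J^*\to1$.

(iii) Now $L/A^*=o(\log N)$, and $\alpha(\chi-\chi(a))=o(\mu)$ on $(a-\lambda^{-2},a)$. Combining this with $\mathcal E\le\mu S_-$ and (15), we find
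$$\mathcal E\sim\mu S_-\sim\frac\rho{b+2\rho}\log N.\tag{16}$$
Since $\log D=o(\log N)$, Lemma 3 gives the rate. ∎

**Proof of Theorem 4.** For fixed $A$, the computation leading to (16) shows that $\zeta(A)\to\rho/(b+2\rho)$ as $a\uparrow b$, uniformly for $b$ in compact sets. We can therefore choose $\eta>0$ and $\zeta_1>\zeta_0$ such that $\zeta(A)>\zeta_1$ for each of the finitely many intervals $[(k-2)\eta,(k+2)\eta]$, $k\in\mathbb N$, that meet $[1/\gamma_+,1/\gamma_-]$.

For each of these intervals, take a kernel $Q_k$ with $J(Q_k)\le2J^*$, the criterion being computed with $N=n$. Replacing $n$ by $n\varphi$ multiplies $J(Q_k)$ by at most $\varphi^{-1/2}$.

*The cells.* Let $(x_j)$ be dense in $E$. Put $m=\lfloor\log n\rfloor$, $h_0=\eta/(2\kappa)$ and $d_m(x)=\min_{j\le m}d(x,x_j)$. Classify the points with $d_m(x)\le h_0$ by two labels: the first index attaining this minimum, and the integer $l=\min(m,\lfloor h_0/d_m(x)\rfloor)$.

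This gives at most $m^2$ cells. A cell with label $l$ has diameter at most $2h_0/l$, which proves (i). On each cell, the values of $1/\gamma$ span an interval of length at most $\eta$.

*The estimator.* Keep the cells containing at least $n/(\log n)^3$ observations, and set $\hat q_n=\infty$ elsewhere. In a kept cell $B$, let $\hat p$ be the proportion of responses above $\exp\sqrt{\log n}$. Let $k\eta$ be the grid point nearest to $-\log\hat p/\sqrt{\log n}$. On $B$, define $\hat q_n$ by (2) with $W=\mathbb 1_B(X)$ and $Q=Q_k$. If $Q_k$ is not defined, set $\hat q_n=\infty$.

*Calibration.* By Hoeffding's inequality and a union bound, the following holds with probability tending to one:

- every cell of probability at least $2(\log n)^{-3}$ is kept;
- every kept cell has probability at least $(\log n)^{-3}/2$;
- in each kept cell, $\hat p$ is within a factor two of the true proportion, which is $n^{-o(1)}$.

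By (A1), $-\log\hat p/\sqrt{\log n}$ is then within $O((\log n)^{-1/2})$ of the interval spanned by $1/\gamma$ on $B$. So $[(k-2)\eta,(k+2)\eta]$ contains that interval.

Apply Theorem 1(i), Lemma 3 and Markov's inequality to every pair $(B,k)$ such that $B$ has probability at least $(\log n)^{-3}/2$ and satisfies (A2) with the $k$th interval. These pairs are nonrandom, and there are $O(\log^2n)$ of them. With probability tending to one, the logarithmic error is thus at most $n^{-\zeta_1}$ in all kept cells.

The hazard rate of $\log Y$ is bounded by $1/\gamma_-+M$, so the inequality in (ii) follows for all kept cells. The cells of probability less than $2(\log n)^{-3}$ have total probability at most $2/\log n$. By (i), the probability of belonging to no cell tends to zero. This proves (ii).

On the same event, for each kept cell $B$,
$$\Big|\beta_n^{-1}\mathbb E\big(g(X)\mathbb 1\{X\in B,\,Y>\hat q_n(X)\}\,\big|\,\mathcal D_n\big)-\mathbb E\big(g(X)\mathbb 1_B(X)\big)\Big|\le\mathbb P(X\in B)\big(2\operatorname{osc}_Bg+\|g\|_\infty n^{-\zeta_0}\big).$$
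Summing over the kept cells and using (i) with dominated convergence proves (iii). ∎
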